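\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A Short Regret Proof for Scheduling in Parallel-Server Queues with Bilinear Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the algorithm of Kim and Vojnovi\'c for assigning queued jobs to parallel servers while learning a bilinear model of the rewards. Their main theorem bounds its regret by $\widetilde O(V+1/\delta+IT/V+d^2\sqrt T)$, where $T$ is the horizon, $V$ a control parameter, $I$ the number of job classes, $d$ the feature dimension, and $\delta$ the spare capacity. Their proof needs an estimate of the final backlog, which is obtained by coupling with an auxiliary queue.

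We give a short, self-contained proof that needs no estimate of the backlog. When the usual quadratic Lyapunov function is centered at a suitable point, the backlog term cancels, and one telescoping sum reduces the theorem to the standard linear bandit calculation. The resulting bound is for the same algorithm and implies the original one with its full dependence on the system parameters. It has no $1/\delta$ term, and it holds at critical load and for class-dependent service rates. We also give short proofs of the accompanying queue length and holding cost bounds.
\end{abstract}

\begin{IEEEkeywords}
Scheduling, Queuing, Proportional Fairness, Lyapunov Drift, Linear Bandits, Regret.
\end{IEEEkeywords}

\section{Introduction}

This paper concerns a scheduler that must learn which servers suit which jobs while keeping up with the jobs that arrive. The problem occurs, for example, in computing clusters, where the value of running a task on a machine depends on the characteristics of both and is observed only with noise. A scheduler can improve its assignments by making jobs wait, so its guarantees must address both reward and congestion.

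Kim and Vojnovi\'c \cite{kv} proposed an algorithm for the case where mean rewards are bilinear in known job and server features. It combines optimistic reward estimates with a proportional fair allocation in which each unit of service is charged a fixed price $\gamma$. Their main theorem shows that, when tuned to the horizon $T$, the algorithm has regret of order $\sqrt T$ up to logarithmic factors.

Much of the work in their proof is caused by the price. Following Hsu, Xu, Lin, and Bell \cite{hsu}, they first bound the regret for rewards net of the price. Returning to the true rewards leaves a term proportional to $\gamma$ times the backlog at time $T$. This term is handled by a separate stability theorem, whose proof couples the system with a simpler queue.

We observe that the price can be absorbed into the Lyapunov function. Moving the center of a quadratic adds to its drift a term that is linear in the service rates, and the total price is also linear in the service rates. One explicit choice of center makes the two cancel.

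\subsection{Summary of Contributions}

\begin{itemize}
\item We prove the regret theorem of \cite{kv} by expanding a square, comparing the algorithm's objective at two points, and applying the usual confidence ellipsoid argument. No Lagrange multipliers, couplings, or queue length bounds are used. The confidence bound is proved in full.

\item The bound we obtain, Theorem~\ref{thm:regret}, is stronger than the original. The term that diverges as the load approaches capacity is absent, and service rates may differ between classes.

\item We recover the queue length and holding cost bounds of \cite{kv} by direct drift arguments, in Theorems~\ref{thm:queue} and~\ref{thm:cost}. The regret proof uses neither of them.
\end{itemize}

\subsection{Related Work}

The closest works are \cite{kv}, from which we take the model, the algorithm, and the statements to be proved, and \cite{hsu}, on which its analysis builds. Both use the drift-plus-penalty method \cite{neelybook}. Pairing a fair allocation with a quadratic function weighted by inverse loads goes back at least to \cite{bm}. Recent analyses of other queuing models with learning \cite{cm,msp} also treat the final backlog as a separate component of the regret, and they assume strictly positive spare capacity.

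Centering a quadratic potential away from the origin is a known technique. Telescoping the squared distance to a comparison point is the standard analysis of online gradient descent \cite{zinkevich}, and it is applied to dual variables in \cite{mjy}. Huang and Neely \cite{hn} study the distance from the backlog to a scaled Lagrange multiplier. Nearest in spirit is Neely \cite{neely}, who removes the Slater condition from a drift-plus-penalty analysis by retaining the final value of the Lyapunov function and assuming that a Lagrange multiplier exists. Our contribution is to find a center that removes the stability analysis from the regret proof of \cite{kv}. This center does not depend on the rewards or on any dual solution.

We claim no novelty for the learning step. It consists of the method of mixtures \cite{pkl,aps} and the elliptical potential argument \cite{dhk,aps}, in the version with several observations per round \cite{qcz}. Our queue length proof is a variant of Hajek's exponential drift method \cite{hajek}, and our holding cost proof condenses the argument of \cite{kv}.

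\subsection{Organization of the Paper}

Section~\ref{sec:pf} specifies the model. Section~\ref{sec:alg} recalls the algorithm, states the guarantees, and compares the two regret proofs. Section~\ref{sec:conc} concludes. The regret bound is proved in Appendix~\ref{app:regret}, and the two stability bounds in Appendices~\ref{app:queue} and~\ref{app:cost}.

\section{Problem Formulation}
\label{sec:pf}

We use the model of \cite{kv}, except that we allow critical load and class-dependent service rates.

\subsection{System Assumptions}

Time is discrete. The job classes are $\I=\{1,\ldots,I\}$ and the server classes are $\J=\{1,\ldots,J\}$. There are $n_j\ge1$ servers of class $j$ and $n=\sum_j n_j$ servers in all. An \emph{allocation} is an element of
\[
\Y=\Big\{y\in\reals_+^{I\times J}:\ \sum_{i}y_{i,j}\le n_j\text{ for all }j\in\J\Big\}.
\]

A class-$j$ server working on a class-$i$ job for one step earns mean reward $r_{i,j}=u_i^\top\Theta v_j$. The features $u_i,v_j\in\reals^d$ are known and the matrix $\Theta$ is not. With $z_{i,j}=\mathrm{vec}(u_iv_j^\top)$ and $\theta=\mathrm{vec}(\Theta)$, we have $r_{i,j}=z_{i,j}^\top\theta$. Both vectors are assumed to have Euclidean norm at most one, so $|r_{i,j}|\le1$.

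Let $Q_i(t)$ count the class-$i$ jobs present in step $t$, and let $Q(t)=(Q_i(t))_{i\in\I}$. Starting from $Q(0)=0$,
\[
Q_i(t+1)=Q_i(t)+A_i(t+1)-D_i(t),
\]
where $A_i$ and $D_i$ count arrivals and departures.

\subsection{Regret and Holding Costs}

Class $i$ has arrival rate $\lambda_i>0$, service rate $\mu_i\in(0,1]$, and load $\rho_i=\lambda_i/\mu_i$. Write $\ip{r}{y}=\sum_{i,j}r_{i,j}y_{i,j}$. The \emph{oracle allocation} $y^*$ maximizes $\ip{r}{y}$ over $y\in\Y$ subject to $\sum_jy_{i,j}=\rho_i$ for every $i$. In the notation of \cite{kv}, $y^*_{i,j}=\rho_ip^*_{i,j}$. A policy whose expected allocation in step $t$ is $y(t)$ has \emph{regret}
\[
R(T)=\sum_{t=1}^T\E\ip{r}{y^*-y(t)}.
\]
For $c\in\reals_+^I$, its \emph{time-averaged holding cost} is
\[
\overline H_t(c)=\frac1t\sum_{\tau=0}^{t-1}\sum_ic_i\,\E[Q_i(\tau)].
\]

\subsection{Additional Assumptions and Notation}

\paragraph{Arrivals and service times}
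At most one job arrives per step, and a class-$i$ job arrives with probability $\lambda_i$, independently of the past. Each server selects at most one job per step. A server that selects a class-$i$ job completes it with probability $\mu_i$, independently of the other servers and of the past. As in the analysis of \cite{kv}, several servers may select the same job. Each of them earns a reward, and the job departs if at least one completes it.

\paragraph{Load}
Let $\rho=\sum_i\rho_i$ and $\delta=n-\rho$. For the regret bound we need only the condition under which $y^*$ exists.

\begin{assumption}
$\delta\ge0$.
\end{assumption}

\paragraph{Rewards}
Let $\F_t$ be the history just before the selections of step $t$, which includes $Q(t)$, and write $\E_t=\E[\,\cdot\mid\F_t]$. Number the servers $l=1,\ldots,n$. If server $l$ has class $j$ and selects a class-$i$ job in step $t$, put $Z_l(t)=z_{i,j}$. The observed reward is
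\[
\xi_l(t)=Z_l(t)^\top\theta+\eta_l(t).
\]
For an idle server, $Z_l(t)$, $\eta_l(t)$, and $\xi_l(t)$ are zero. The noise is $1$-sub-Gaussian: given $\F_t$, the selections of step $t$, and $\eta_1(t),\ldots,\eta_{l-1}(t)$, the mean of $e^{x\eta_l(t)}$ is at most $e^{x^2/2}$ for every real $x$.

\paragraph{Additional notation}
We write $\|x\|_M=\sqrt{x^\top Mx}$, $\Id$ for the $d^2\times d^2$ identity matrix, and $\one$ for the $I\times J$ matrix of ones. The total allocation to class $i$ is $s_i(t)=\sum_jy_{i,j}(t)$. The symbol $\widetilde O$ hides logarithmic factors.

\section{Algorithm and Theoretical Guarantees}
\label{sec:alg}

We first recall the algorithm of \cite{kv}, without modification, and then state what we prove about it.

\subsection{Algorithm}

The inputs are a horizon $T$, a control parameter $V>0$, a price $\gamma>1$, and weights $w_i>0$. The smallest and largest weights are denoted by $w_{\min}$ and $w_{\max}$.

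\subsubsection{Reward Indices}
In step $t$, define
\begin{align*}
\Lambda(t)&=n\Id+\sum_{\tau=1}^{t-1}\sum_{l=1}^nZ_l(\tau)Z_l(\tau)^\top,\\
\hat\theta(t)&=\Lambda(t)^{-1}\sum_{\tau=1}^{t-1}\sum_{l=1}^nZ_l(\tau)\xi_l(\tau),
\end{align*}
and $\beta(t)=d\sqrt{\log(tT)}+\sqrt n$. With $\Pi$ denoting projection onto $[-1,1]$, the optimistic indices are
\begin{equation}
\tilde r_{i,j}(t)=\Pi\big(z_{i,j}^\top\hat\theta(t)+\beta(t)\|z_{i,j}\|_{\Lambda(t)^{-1}}\big).
\label{eq:index}
\end{equation}

\subsubsection{Expected Allocation}
The allocation $y(t)$ is any $\F_t$-measurable maximizer over $y\in\Y$ of
\begin{equation}
V\ip{\tilde r(t)-\gamma\one}{y}+\sum_{i:\,Q_i(t)>0}w_iQ_i(t)\log\sum_jy_{i,j}.
\label{eq:obj}
\end{equation}
The logarithm forces $s_i(t)>0$ when $Q_i(t)>0$. Since $\gamma>1$, we have $s_i(t)=0$ when $Q_i(t)=0$. We set $y(0)=0$. Algorithm~\ref{alg} realizes $y(t)$ by independent random selections.

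\begin{algorithm}[t]
\caption{The scheduling algorithm of \cite{kv}}
\label{alg}
\begin{algorithmic}
\FOR{$t=1,2,\ldots$}
\STATE Compute $\tilde r(t)$ from (\ref{eq:index}) and $y(t)$ from (\ref{eq:obj}).
\STATE Let the servers select independently. A class-$j$ server selects any given class-$i$ job with probability $y_{i,j}(t)/(n_jQ_i(t))$ and idles with the remaining probability.
\STATE Record $Z_l(t)$ and $\xi_l(t)$ for each server $l$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret, Queue Length, and Holding Cost Bounds}

The randomness of arrivals and departures enters our bounds through the constant
\[
B=\frac12\sum_iw_i+\frac{n^2}{2}\max_i\frac{(1+\mu_i)w_i}{\rho_i}.
\]

\subsubsection{Regret Bound}
The following theorem is proved in Appendix~\ref{app:regret}.

\begin{theorem}
\label{thm:regret}
For all $T\ge1$, $V>0$, and $\gamma>1$, Algorithm~\ref{alg} satisfies
\begin{align*}
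R(T)\le{}&\frac{\gamma^2V}{2}\sum_i\frac{\rho_i}{\mu_iw_i}+\frac{B(T+1)}{V}\\
&+10\,(d^2\sqrt n+dn)\sqrt T\,\log(1+T).
\end{align*}
\end{theorem}

The main theorem of \cite[Theorem III.1]{kv} assumes $\mu_i=\mu$ for all $i$, $\delta>0$, and constant $\gamma$. It states that
\begin{equation}
R(T)=\widetilde O\Big(\bar\alpha_1V+\frac{\bar\alpha_2}{\delta}+\bar\alpha_3\frac TV+\bar\alpha_4\sqrt T\Big),
\label{eq:original}
\end{equation}
where, with $c_\gamma=(\gamma+1)/(\gamma-1)$,
\begin{align*}
\bar\alpha_1&=\frac{n}{\mu w_{\min}},\qquad
\bar\alpha_2=\frac1\mu\Big(n+\rho+2c_\gamma n^3\frac{w_{\max}}{w_{\min}}\Big),\\
\bar\alpha_3&=\frac{n^2}{2}(1+c_\gamma^2\mu)\max_i\frac{w_i}{\rho_i}+\frac12\sum_iw_i,\\
\bar\alpha_4&=d^2\sqrt n+dn.
\end{align*}
In this setting, $\sum_i\rho_i/(\mu w_i)\le\bar\alpha_1$ because $\rho\le n$, and $B\le\bar\alpha_3$ because $c_\gamma>1$. This gives the next statement.

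\begin{corollary}[The bound of Kim and Vojnovi\'c]
If $\mu_i=\mu$ for all $i$, then
\[
R(T)\le\frac{\gamma^2}{2}\bar\alpha_1V+2\bar\alpha_3\frac TV+10\,\bar\alpha_4\sqrt T\log(1+T).
\]
In particular, (\ref{eq:original}) holds, even with the term $\bar\alpha_2/\delta$ deleted.
\end{corollary}

If only $T$, $V$, $I$, $d$, and $\delta$ are tracked, as in \cite{kv}, then $B=O(I)$. The tuning $V=\Theta(\sqrt{IT})$ then gives $R(T)=\widetilde O((\sqrt I+d^2)\sqrt T)$, uniformly in $\delta\ge0$.

\paragraph{Comparison with the proof in \cite{kv}}
The two regret proofs differ in three places.

First, \cite{kv} must bound the final backlog. This takes a full-utilization lemma, a Bernoulli thinning construction, a stochastic domination lemma, a pathwise comparison with a Geom/Geom/$n$ queue, and a bound for that queue from \cite[Lemma EC.5]{hsu}. Here the choice of center in (\ref{eq:center}) replaces all of these steps.

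Second, service is wasted when several servers complete the same job. In \cite{kv} this loss is bounded by comparing the allocations of different classes through the Karush--Kuhn--Tucker conditions. We use only $\sum_is_i(t)\le n$.

Third, \cite{kv} introduces another optimization problem, with the true rewards, and invokes \cite[Lemma EC.1]{hsu}. We compare $y(t)$ directly with $y^*$.

\subsubsection{Queue Length and Holding Cost Bounds}
Spare capacity is needed for the next two results. They are proved in Appendices~\ref{app:queue} and~\ref{app:cost}.

\begin{theorem}[Queue length]
\label{thm:queue}
If $\delta>0$ and $\mu_i=\mu$ for all $i$, then for every $t\ge0$,
\[
\sum_i\E[Q_i(t)]\le\frac{(\gamma+1)nV}{w_{\min}}+\Big(16+\mu\frac{w_{\max}}{w_{\min}}\Big)\frac{n^2}{\delta}.
\]
\end{theorem}

This is the $O(V+1/\delta)$ bound of \cite[Theorem III.4]{kv}. The coefficient of $1/\delta$ is of order $n^2$, where the proof in \cite{kv} gives $n^3$.

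\begin{theorem}[Holding cost]
\label{thm:cost}
If $\delta>0$, then for every $t\ge1$ and $c\in\reals_+^I$,
\[
\overline H_t(c)\le\Big(\max_i\frac{c_i}{w_i}\Big)\frac{(\gamma+1)n^2V+\rho B}{\delta}.
\]
\end{theorem}

With $n$, $\gamma$, and the loads treated as constants, the last factor is $O((V+Iw_{\max})/\delta)$, as in \cite[Theorem III.5]{kv}.

\section{Conclusion}
\label{sec:conc}

We proved the regret theorem of Kim and Vojnovi\'c without analyzing the stability of the queues. The price charged for service is absorbed by the center of the Lyapunov function, and the $O(V)$ part of the regret comes from the distance between that center and the empty initial state. Spare capacity appears only in the queue length and holding cost bounds.

\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:regret}}
\label{app:regret}

When a single step $t$ is under discussion, we omit the time argument and write $A_i$ for $A_i(t+1)$. All functions of $Q(t)$ below are integrable, since $Q_i(t)\le t$.

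\subsection{Proof Outline}

Adding and subtracting the indices splits the regret into a control term and a learning term:
\begin{equation}
R(T)=\sum_{t=1}^T\E\ip{\tilde r(t)}{y^*-y(t)}+\sum_{t=1}^T\E\ip{\tilde r(t)-r}{y(t)-y^*}.
\label{eq:split}
\end{equation}
For a center $a\in\reals_+^I$, define
\[
L_a(q)=\sum_i\frac{w_i}{2\lambda_i}(q_i-a_i)^2.
\]
Lemma~\ref{lem:drift} bounds the drift of $L_a$ for every $a$. Lemma~\ref{lem:control} chooses $a$ so that the control term telescopes. Lemma~\ref{lem:learn} is the standard bound on the learning term.

\subsection{Proof of the Theorem}

\begin{lemma}
\label{lem:drift}
For every $a\in\reals_+^I$ and $t\ge0$,
\[
\E_t[L_a(Q(t+1))]-L_a(Q(t))\le\sum_iw_i(Q_i-a_i)\Big(1-\frac{s_i}{\rho_i}\Big)+B.
\]
\end{lemma}

\begin{proof}
Fix a class-$i$ job. The $n$ events ``server $l$ selects and completes this job'' are independent given $\F_t$, and their probabilities sum to $p=\mu_is_i/Q_i$. By the Bonferroni inequalities, their union has probability between $p-p^2/2$ and $p$. Summing over the $Q_i$ jobs gives
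\begin{equation}
\E_t[D_i]=\mu_is_i-e_i,\qquad\text{where}\quad e_i\ge0\quad\text{and}\quad 2Q_ie_i\le\mu_i^2s_i^2.
\label{eq:dep}
\end{equation}
For an empty class this holds with $e_i=0$. Since $A_i\in\{0,1\}$ and $0\le D_i\le n$, we have $(A_i-D_i)^2\le A_i+nD_i$. Expanding the square and using $a_ie_i\ge0$,
\begin{align*}
\E_t[(Q_i+A_i-D_i-a_i)^2]-(Q_i-a_i)^2
&\le2(Q_i-a_i)(\lambda_i-\mu_is_i+e_i)+\lambda_i+n\mu_is_i\\
&\le2\lambda_i(Q_i-a_i)\Big(1-\frac{s_i}{\rho_i}\Big)+\lambda_i+\mu_is_i(n+\mu_is_i).
\end{align*}
Multiply by $w_i/(2\lambda_i)$ and sum over $i$. Because $\sum_is_i\le n$, the last two terms contribute at most
\[
\frac12\sum_iw_i+\frac n2\sum_i\frac{(1+\mu_i)w_i}{\rho_i}\,s_i\le B.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:control}
The control term satisfies
\[
\sum_{t=1}^T\E\ip{\tilde r(t)}{y^*-y(t)}\le\frac{\gamma^2V}{2}\sum_i\frac{\rho_i}{\mu_iw_i}+\frac{B(T+1)}{V}.
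\]
\end{lemma}

\begin{proof}
Let $t\ge1$, and let $x\in\Y$ have row sums $x_i=\sum_jx_{i,j}>0$. The objective (\ref{eq:obj}) is at least as large at $y=y(t)$ as at $x$. Together with $1-u\le-\log u$, this gives
\begin{equation}
\sum_iw_iQ_i\Big(1-\frac{s_i}{x_i}\Big)\le\sum_{i:\,Q_i>0}w_iQ_i\log\frac{x_i}{s_i}\le V\ip{\tilde r-\gamma\one}{y-x}.
\label{eq:compare}
\end{equation}
Take $x=y^*$, whose row sums are $\rho_i$, and choose the center
\begin{equation}
a_i=\frac{\gamma V\rho_i}{w_i},\qquad\text{so that}\qquad\sum_iw_ia_i\Big(1-\frac{s_i}{\rho_i}\Big)=\gamma V\sum_i(\rho_i-s_i)=-V\ip{\gamma\one}{y-y^*}.
\label{eq:center}
\end{equation}
Subtracting (\ref{eq:center}) from (\ref{eq:compare}) cancels the price, and Lemma~\ref{lem:drift} yields
\[
\E_t[L_a(Q(t+1))]-L_a(Q(t))\le B-V\ip{\tilde r(t)}{y^*-y(t)}.
\]
At $t=0$, Lemma~\ref{lem:drift} gives $\E[L_a(Q(1))]-L_a(0)\le B$. Take expectations, sum over $t=0,\ldots,T$, and use $L_a\ge0$:
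\[
V\sum_{t=1}^T\E\ip{\tilde r(t)}{y^*-y(t)}\le L_a(0)+B(T+1)=\frac{\gamma^2V^2}{2}\sum_i\frac{\rho_i}{\mu_iw_i}+B(T+1).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:learn}
The learning term satisfies
\[
\sum_{t=1}^T\E\ip{\tilde r(t)-r}{y(t)-y^*}\le10\,(d^2\sqrt n+dn)\sqrt T\,\log(1+T).
\]
\end{lemma}

\begin{proof}
We follow \cite{aps,qcz}. Note that $n\Id\preceq\Lambda(t)\preceq nt\,\Id$.

\emph{Confidence.} Fix $t\le T$ and put $S=\sum_{\tau=1}^{t-1}\sum_lZ_l(\tau)\eta_l(\tau)$. Applying the sub-Gaussian assumption to one observation at a time shows that
\[
\E\exp\Big(\phi^\top S-\tfrac12\phi^\top(\Lambda-n\Id)\phi\Big)\le1\qquad\text{for every }\phi\in\reals^{d^2}.
\]
Average over $\phi\sim\mathcal N(0,\Id/n)$ and evaluate the Gaussian integral to get
\[
\E\Big[\det(\Lambda/n)^{-1/2}\exp\big(\tfrac12\|S\|_{\Lambda^{-1}}^2\big)\Big]\le1.
\]
Since $\det(\Lambda/n)\le t^{d^2}$, Markov's inequality shows that the event $\{\|S\|_{\Lambda^{-1}}^2\le d^2\log(tT)\}$ fails with probability at most $T^{-d^2/2}\le T^{-1/2}$. On this event, the identity $\hat\theta-\theta=\Lambda^{-1}(S-n\theta)$ gives
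\[
\|\hat\theta-\theta\|_\Lambda\le\|S\|_{\Lambda^{-1}}+\sqrt n\le\beta(t).
\]
By (\ref{eq:index}), the Cauchy--Schwarz inequality, and $|r_{i,j}|\le1$, it follows that
\[
0\le\tilde r_{i,j}-r_{i,j}\le2\beta(T)\|z_{i,j}\|_{\Lambda^{-1}}\qquad\text{for all }i,j.
\]
Off the event, $\ip{\tilde r-r}{y-y^*}\le4n$. As $y_{i,j}$ is the conditional mean number of assignments of type $(i,j)$, we obtain
\begin{equation}
\E\ip{\tilde r-r}{y-y^*}\le2\beta(T)\,\E\sum_{i,j}y_{i,j}\|z_{i,j}\|_{\Lambda^{-1}}+\frac{4n}{\sqrt T}
=2\beta(T)\,\E\sum_l\|Z_l\|_{\Lambda^{-1}}+\frac{4n}{\sqrt T}.
\label{eq:width}
\end{equation}

\emph{Summation.} Let $M_t=\Lambda(t)^{-1/2}(\Lambda(t+1)-\Lambda(t))\Lambda(t)^{-1/2}\succeq0$. Its trace is $g_t=\sum_l\|Z_l(t)\|_{\Lambda(t)^{-1}}^2$, which is at most one because $\Lambda(t)\succeq n\Id$. Hence
\[
\frac{\det\Lambda(t+1)}{\det\Lambda(t)}=\det(\Id+M_t)\ge1+g_t\ge e^{g_t/2}.
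\]
Multiplying over $t$ gives $\sum_{t=1}^Tg_t\le2d^2\log(1+T)$. Now sum (\ref{eq:width}) over $t$ and apply the Cauchy--Schwarz inequality to the $nT$ norms. The learning term is at most
\[
2\beta(T)\,d\sqrt{2nT\log(1+T)}+4n\sqrt T\le4d^2\sqrt{nT}\,\log(1+T)+dn\sqrt T\Big(\sqrt{8\log(1+T)}+4\Big).
\]
The claim follows because $\sqrt{8u}+4\le10u$ for $u\ge\log2$.
\end{proof}

Substituting Lemmas~\ref{lem:control} and~\ref{lem:learn} into (\ref{eq:split}) proves Theorem~\ref{thm:regret}.\qed

\section{Proof of Theorem~\ref{thm:queue}}
\label{app:queue}

Let $N(t)=\sum_iQ_i(t)$ and $\Delta=N(t+1)-N(t)$, and set
\[
b=\frac{n}{w_{\min}}\Big((\gamma+1)V+\frac{\mu nw_{\max}}{\delta}\Big).
\]
We must show that $\E[N(t)]\le b+16n^2/\delta$.

\begin{lemma}
\label{lem:negative}
In every step, $\Delta\le1$ and $\E_t[\Delta^2]\le2\mu n^2$. If $N(t)\ge b$, then $\E_t[\Delta]\le-\mu\delta/2$.
\end{lemma}

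\begin{proof}
At most one job arrives and at most $n$ depart. Thus $\Delta\le1$ and $\Delta^2\le\sum_iA_i+n\sum_iD_i$. By (\ref{eq:dep}), $\E_t[\Delta^2]\le\mu\rho+\mu n^2\le2\mu n^2$.

Suppose that $N(t)\ge b$. For each nonempty class put $\pi_i=w_iQ_i/s_i$, so that the derivative of (\ref{eq:obj}) with respect to $y_{i,j}$ at $y(t)$ is $\pi_i+V(\tilde r_{i,j}-\gamma)$. Let $k$ be a class with the largest $\pi_i$. Then $n\pi_k\ge\sum_iw_iQ_i\ge w_{\min}b$, that is,
\[
\pi_k\ge(\gamma+1)V+\mu nw_{\max}/\delta.
\]
The derivative with respect to every $y_{k,j}$ is therefore positive. So every capacity constraint is tight, and $\sum_is_i=n$.

For a nonempty class $i$, pick $j$ with $y_{i,j}>0$. Moving mass from $y_{i,j}$ to $y_{k,j}$ is feasible and cannot increase the objective. Hence $\pi_i\ge\pi_k-2V\ge\mu nw_{\max}/\delta$, which gives $s_i/Q_i=w_i/\pi_i\le\delta/(\mu n)$. By (\ref{eq:dep}), $e_i\le\mu\delta s_i/(2n)$, and so
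\[
\E_t[\Delta]=\mu\rho-\mu n+\sum_ie_i\le-\mu\delta/2.\qedhere
\]
\end{proof}

To turn this drift into a bound at each fixed time, let $f(x)=e^x-1-x$ for $x\ge0$ and $f(x)=0$ for $x<0$. Then $f'\ge f\ge0$. Moreover, $f'$ is locally Lipschitz and $f''(x)\le e^{\max\{x,0\}}=1+f'(x)$ for $x\ne0$. Taylor's formula therefore gives
\begin{equation}
f(x+h)\le f(x)+hf'(x)+h^2\big(1+f'(x)\big)\qquad\text{for all }x\in\reals\text{ and }h\le\log2.
\label{eq:taylor}
\end{equation}

Put $\varepsilon=\delta/(8n^2)\le1/8$, $\kappa=\mu\delta^2/(32n^2)<1$, and $X_t=\varepsilon(N(t)-b)$. By Lemma~\ref{lem:negative}, the increment $h=\varepsilon\Delta$ satisfies $h\le1/8$ and $\E_t[h^2]\le\kappa$. It also satisfies $\E_t[h]\le-2\kappa$ whenever $f'(X_t)>0$. Thus (\ref{eq:taylor}) yields
\[
\E_t[f(X_{t+1})]\le f(X_t)-\kappa f'(X_t)+\kappa\le(1-\kappa)f(X_t)+\kappa.
\]
Since $f(X_0)=0$, induction gives $\E[f(X_t)]\le1$ for all $t$. Finally, $f(x)\ge x-1$ for all $x$, so $\E[X_t]\le2$. This is the inequality $\E[N(t)]\le b+16n^2/\delta$.\qed

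\section{Proof of Theorem~\ref{thm:cost}}
\label{app:cost}

Let $W(\tau)=\sum_iw_iQ_i(\tau)$. The allocation $x_{i,j}=\rho_in_j/\rho$ belongs to $\Y$ and has row sums $n\rho_i/\rho$. Since $0\le\gamma-\tilde r_{i,j}\le\gamma+1$, inequality (\ref{eq:compare}) gives, in every step $\tau\ge1$,
\[
W-\frac\rho n\sum_iw_iQ_i\frac{s_i}{\rho_i}\le(\gamma+1)nV.
\]
This also holds at $\tau=0$, where the left side is zero. Lemma~\ref{lem:drift} with $a=0$ now implies
\[
\E_\tau[L_0(Q(\tau+1))]-L_0(Q(\tau))\le-\frac\delta\rho\,W(\tau)+\frac{(\gamma+1)n^2V}{\rho}+B.
\]
Take expectations and sum over $\tau=0,\ldots,t-1$. As $L_0(0)=0$ and $L_0\ge0$,
\[
\frac1t\sum_{\tau=0}^{t-1}\E[W(\tau)]\le\frac{(\gamma+1)n^2V+\rho B}{\delta}.
\]
The theorem follows from $\sum_ic_iQ_i(\tau)\le(\max_ic_i/w_i)\,W(\tau)$.\qed

\end{document}
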